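\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bits}{\{0,1\}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\Embed}{\mathsf{Embed}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\enc}{enc}

\title{Almost All Automata Are Hard to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that random deterministic finite automata are hard to learn in the distribution-free PAC model. If local pseudorandom generators with polynomial stretch exist, then every efficient algorithm weakly learns only a vanishing fraction of the $n$-state automata over the binary alphabet. Previously, random automata were known to be hard only for statistical-query algorithms.

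The result holds under any bound $\omega(\log n)$ on the length of the input words, which is optimal. It holds even if the learner is told the input distribution, the accepting states, and all but $n^\epsilon$ of the transitions. We also give an unconditional worst-case to average-case reduction: a weak learner for a constant fraction of the automata yields a learner for all Boolean formulas.
\end{abstract}

\section{Introduction}

Deterministic finite automata (DFAs) were among the first classes shown to be hard to learn regardless of how the learner represents its hypothesis \citep{KV94}. The automata in that proof, and in later proofs under other assumptions \citep{DS16,DV21}, are built to carry out a particular computation. A randomly chosen automaton looks nothing like them, and it has long been asked whether typical automata are easier.

The difficulty in proving a lower bound is that the reduction does not design the target. It can only choose the input distribution, which the learner observes. This distribution must fit the target closely enough to make it perform a hard computation, and yet it must not reveal the secret on which the computation depends.

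We show that both requirements can be met. Our starting point is the method of \citet{DV21}. They view an output bit of a \emph{local pseudorandom generator} (PRG) as a function of $k$ lookups into a secret table that is stored in the target. The constant $k$ is fixed only after the sample complexity of the learner is known. Such a computation needs just $2^k$ states of memory between lookups, and we prove that a random automaton already contains it, with a table that is statistically hidden. We now describe the results and the earlier work.

\paragraph{Random automata.}
There is a long line of positive results on typical automata. \citet{TB73} showed that they can be reconstructed from the labels of all words of logarithmic length. \citet{Lang92} found experimentally that a small random fraction of these labels suffices, and random targets became a standard benchmark \citep{LPP98}. Efficient algorithms are known for uniformly random words if the learner also sees the label of every prefix \citep{FKRRSS97}, or receives information about the states \citep{AC15}. A PAC algorithm was announced in a preprint that was later withdrawn \citep{Kon09}.

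The closest earlier work is by \citet{AEKR10}. They proved that random DFAs cannot be weakly learned with polynomially many statistical queries when the input distribution is adversarial. Their proof embeds a parity function in the automaton. Since parities are PAC learnable, it gives no lower bound for general algorithms. Hardness in the PAC model has been conjectured (see \citealp{FR17}, and the account in \citealp{GFNL25}), but to our knowledge it was not known under any standard assumption. We prove it in the distribution-free setting, under the assumption used by \citet{DV21}.

Our input distribution depends on the target, as the distribution-free model allows. The same is true in \citet{AEKR10}, and in the hardness result of \citet{DV20} for neural networks with random weights. Whether random DFAs are learnable on the \emph{uniform} distribution \citep{AEKR10,FR17} is a separate question, which we do not resolve.

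\paragraph{Short words.}
If the words have length $O(\log n)$, then the domain has polynomial size, and every target can be learned by memorization. We show that random automata are hard under every length bound $\omega(\log n)$. We also show that for every $s$ there is a $C$ such that efficient learners need more than $n^s$ examples on words of length at most $C\log n$. In contrast, $O(n\log n)$ examples suffice for constant error if running time is ignored. These two statements rely on the constant locality of the generator.

\paragraph{Partially known automata.}
The lower bounds survive if most of the target is public. The learner may know the distribution, the accepting states, and all but $n^\epsilon$ of the $2n$ transitions.

\paragraph{Worst case versus average case.}
Our construction also reduces the learning of arbitrary Boolean formulas to the learning of random automata, with no assumption. This reduction uses words of polynomial length. It shows that random automata are also hard under each of the number-theoretic assumptions of \citet{KV94}.

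\paragraph{Summary of results.}
\begin{itemize}
\item Hardness of weakly learning any constant fraction of the DFAs, on words of length $\omega(\log n)$, even when all but $n^\epsilon$ transitions are known.
\item Arbitrarily large polynomial lower bounds on the sample complexity of efficient learners, on words of logarithmic length.
\item An unconditional reduction from learning worst-case formulas to learning random DFAs.
\item The same results for random permutation automata.
\end{itemize}

Section~\ref{sec:prelim} contains the definitions and the assumption. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:technique} explains the ideas behind them. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\ldots,n\}$, and $\log$ is to base $2$. Two random variables are \emph{$\eta$-close} if their total variation distance is at most $\eta$.

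\subsection{Local pseudorandom generators}

We use the generator of \citet{Gol00}. Fix a predicate $P:\bits^k\to\bits$, a seed length $N$ and a constant $s>1$. A \emph{challenge} consists of $N^s$ independent \emph{hyperedges}, each a uniformly random $k$-tuple of distinct elements of $[N]$, together with a label for each hyperedge. In a \emph{random} challenge the labels are independent fair bits. In a \emph{pseudorandom} challenge a uniform seed $\bx\in\bits^N$ is drawn once, and the hyperedge $(i_1,\ldots,i_k)$ is labeled $P(x_{i_1},\ldots,x_{i_k})$.

\begin{assumption}\label{ass:prg}
For each constant $s>1$ there are $k$ and $P:\bits^k\to\bits$ with the following property. For every probabilistic polynomial-time algorithm and all sufficiently large $N$, the probabilities of accepting a random challenge and a pseudorandom challenge differ by at most $\frac13$.
\end{assumption}

This is the main assumption of \citet{DV21}. See \citet{App13} and \citet{AL16} for evidence and for candidate predicates.

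\subsection{Random automata}

An \emph{$n$-state automaton} is a pair $A=(\delta,F)$, where $\delta:[n]\times\bits\to[n]$ and $F:[n]\to\bits$. A \emph{transition} is a pair $(q,\sigma)$. Its \emph{source} is $q$ and its \emph{target} is $\delta(q,\sigma)$. We extend $\delta$ to words in the usual way. The initial state is $1$, and $A(w)=F(\delta(1,w))$.

A \emph{random automaton} is a uniformly random pair $(\delta,F)$. All our statements and proofs also apply to the uniform distribution on \emph{permutation automata}, in which $\delta(\cdot,0)$ and $\delta(\cdot,1)$ are bijections. Over a larger fixed alphabet one simply uses two of the letters.

\subsection{PAC learning}

Let $\cd$ be a distribution on words of length at most $n$. An \emph{efficient learner} is a probabilistic algorithm that receives $n$ and independent examples $(w,A(w))$ with $w\sim\cd$. It runs in time $\poly(n)$, and outputs an arbitrary hypothesis $h$ that can be evaluated in time $\poly(n)$. By adding a clock, we assume that its bounds on time and on the number of examples hold for all inputs. The \emph{error} of $h$ is $\Pr_{w\sim\cd}[h(w)\neq A(w)]$. The learner \emph{$\gamma$-weakly learns $A$} if, for every $\cd$, it achieves error at most $\frac12-\gamma$ with probability at least $\frac34$.

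Our hard distributions have a simple form. Given words $w_{j,t}$ for $j\in[k]$, $t\in[m]$, and a word $z$, let
\[
w(\bt)=w_{1,t_1}w_{2,t_2}\cdots w_{k,t_k}\,z \qquad\text{for }\bt\in[m]^k .
\]
A \emph{block distribution} is the distribution of $w(\bt)$ for a uniform $\bt$. An \emph{instance} over $A$ is a pair $(\cd,E)$, where $\cd$ is a block distribution and $E$ is a set of transitions. Its \emph{hint} consists of the words that define $\cd$, the function $F$, the set $E$, and the targets of all transitions outside $E$. A learner that runs on an instance receives the hint in addition to examples from $\cd$.

\section{Results}\label{sec:results}

\subsection{Random automata}

Our main theorem gives each automaton one instance, which does not depend on the learner (the proof is in Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:prg} holds. Let $\epsilon>0$ and $T(n)=\omega(\log n)$. One can assign to every $n$-state automaton $A$ an instance $(\cd_A,E_A)$, with words of length at most $T(n)$ and $|E_A|\le n^\epsilon$, such that the following holds. For every constant $c>0$ and every efficient learner, the probability that the learner achieves error at most $\frac12-n^{-c}$ on $(\cd_A,E_A)$ tends to $0$ as $n\to\infty$. The probability is over a random automaton $A$, the examples, and the coins of the learner.
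\end{theorem}

A learner that weakly learns a fraction $\rho$ of the automata succeeds in this experiment with probability at least $\frac34\rho$. This gives the following.

\begin{corollary}
Under Assumption~\ref{ass:prg}, for every constant $c>0$ and every efficient learner, the fraction of $n$-state automata that it $n^{-c}$-weakly learns tends to $0$.
\end{corollary}

\subsection{Words of logarithmic length}

Theorem~\ref{thm:main} is derived from a lower bound on sample complexity, in which the instances can be found efficiently (the proof is in Appendix~\ref{app:samples}).

\begin{theorem}\label{thm:samples}
Suppose that Assumption~\ref{ass:prg} holds. For every integer $s\ge1$ and every $\epsilon>0$ there are a constant $C_s$ and a probabilistic polynomial-time procedure that maps an $n$-state automaton $A$ to an instance $(\cd,E)$, with words of length at most $C_s\log n$ and $|E|\le n^\epsilon$, such that the following holds. If $A$ is random, then every efficient learner that uses at most $n^s$ examples achieves error at most $\frac12-n^{-s}$ on this instance with probability $o(1)$.
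\end{theorem}

The running time of the learner may be any polynomial, including one that is much larger than the size of the domain.

\subsection{Worst case versus average case}

The last theorem needs no assumption (the proof is in Appendix~\ref{app:formulas}).

\begin{theorem}\label{thm:formulas}
Let $c,\rho>0$ be constants. Suppose that an efficient learner $n^{-c}$-weakly learns at least a fraction $\rho$ of the $n$-state automata, for all sufficiently large $n$. Then Boolean formulas are improperly PAC learnable in polynomial time, for every target formula and every distribution.
\end{theorem}

By \citet{KV94}, such a learner could be used to invert RSA, to factor Blum integers, and to recognize quadratic residues.

\section{The technique}\label{sec:technique}

\subsection{From generators to switch programs}

A \emph{switch program} $\Pi$ of width $W$ and length $k$ consists of a set $\Omega$ of size $W$, an element $a_0\in\Omega$, a function $P:\Omega\to\bits$, and involutions $\phi_1,\ldots,\phi_k$ of $\Omega$, none of which is the identity. A \emph{table} $X\in\bits^{k\times m}$ turns it into a function on $[m]^k$:
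\[
\Pi_X(\bt)=P\Big(\phi_k^{X_{k,t_k}}\circ\cdots\circ\phi_1^{X_{1,t_1}}(a_0)\Big).
\]
Take $\Omega=\bits^k$ and $a_0=\mathbf 0$, and let $\phi_j$ flip the $j$-th bit. Then
\begin{equation}\label{eq:prg}
\Pi_X(\bt)=P(X_{1,t_1},\ldots,X_{k,t_k}),
\end{equation}
which is an output of the generator with seed $X$. As in \citet{DV21}, we choose the stretch to exceed the number of examples that the learner needs, and test its hypothesis on the unused outputs. The width $2^k$ may be huge, but it is a constant.

\subsection{Finding the program in a random automaton}

Place $W$ tokens, named by the elements of $\Omega$, on distinct states. Let all of them read a random \emph{reference word} $r_1r_2\cdots$, whose blocks have logarithmic length. Their positions after $j$ blocks form \emph{layer $j$}. Call a word \emph{useful} if it also takes layer $j-1$ to layer $j$, either in the same order as $r_j$ or permuted by $\phi_j$. Which of the two happens is the \emph{bit} of the word. A concatenation of useful words, one for each layer, makes the automaton execute the switch program. The table consists of their bits.

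The tokens have at most $n^W$ possible positions, which is a polynomial number. Hence, by the pigeonhole principle, a polynomially long list of random words is likely to contain many useful ones. No mixing property of the automaton is needed.

\subsection{Why the table stays hidden}

Consider the $W$ transitions that the tokens take in the middle of a useful word. Permuting their targets by $\phi_j$ gives an equally likely automaton in which the bit of this word is flipped. If no other relevant path uses these transitions, then nothing else changes. This is a switching argument of the kind used for random regular graphs \citep{MW90}.

To show that the middle transitions are rarely shared, we reveal the automaton along the paths and count coincidences, in the manner of \citet{BS87}. A useful word already needs $W$ coincidences to reach the next layer. Sharing a middle transition requires one more, which costs a factor of about $1/n$. This gain does not deteriorate with $W$, apart from logarithmic factors. We can therefore hide a table with $m=n^{1/6}$ columns for \emph{every} constant width. That uniformity is what allows us to choose the stretch first and the locality afterwards.

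\appendix

\section{Proofs}

All three theorems rest on the following unconditional lemma, which we prove in Appendix~\ref{app:embed}.

\begin{lemma}\label{lem:embed}
For every $W\ge2$ there are an integer $C$ and a probabilistic $\poly(n)$-time procedure $\Embed$ such that the following holds for all sufficiently large $n$.

The procedure receives an $n$-state automaton $A$, a switch program $\Pi$ of width $W$ and length $k\le n$, and an integer $m\le n$. It either fails, or outputs a table $X\in\bits^{k\times m}$ and an instance $(\cd,E)$. The words $w_{j,t}$ and $z$ that define $\cd$ have length at most $C\log n$, and $|E|\le Wkm$. Let $V$ be the hint of this instance. In case of failure, let $V=\bot$ and let $X$ be an independent uniform table. Put $\eta=m^5(k\log n)^C/n$. Then:
\begin{enumerate}
\item Unless the procedure fails, $A(w(\bt))=\Pi_X(\bt)$ for all $\bt\in[m]^k$.
\item For a random $A$, it fails with probability at most $k/m+\eta$.
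\item For a random $A$, the pair $(V,X)$ is $\eta$-close to $(V,Y)$, where $Y$ is a uniform table independent of $V$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:samples}}\label{app:samples}

Fix an integer $\kappa\ge\max\{6,2/\epsilon\}$ and let $s'=2\kappa(2s+1)+1$. Let $k$ and $P$ be given by Assumption~\ref{ass:prg} for the exponent $s'$, and let $\Pi$ be the switch program of Eq.~\eqref{eq:prg}. Our procedure runs $\Embed$ on $A$, $\Pi$ and $m=\lfloor n^{1/\kappa}\rfloor$. The words $w(\bt)$ have length at most $(k+1)C\log n$, and for large $n$ we have $|E|\le2^kkm\le n^\epsilon$. If $\Embed$ fails or $n$ is too small, we output the distribution concentrated on the empty word, with $E=\emptyset$. Since $k$ is constant and $m^5\le n^{5/6}$, both $\eta$ and the failure probability are $o(1)$.

Suppose that an efficient learner $\cl$ uses at most $n^s$ examples, and that for some constant $\rho>0$ and infinitely many $n$ it achieves error at most $\frac12-n^{-s}$ with probability at least $2\rho$. Call these values of $n$ \emph{good}. Let $J=\lceil2/\rho\rceil$. We construct a distinguisher for the seed lengths $N=Jkm$.

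Identify $[N]$ with $[J]\times[k]\times[m]$, so that a seed consists of $J$ independent uniform tables $Y^1,\ldots,Y^J$. A hyperedge has \emph{type $g$} if it equals $((g,1,t_1),\ldots,(g,k,t_k))$ for some $\bt\in[m]^k$. This happens with probability at least $(Jk)^{-k}$. Given that it happens, $\bt$ is uniform, and the pseudorandom label is $\Pi_{Y^g}(\bt)$. The challenge has $N^{s'}\ge m^{s'}$ hyperedges. By the Chernoff bound, with probability $1-o(1)$ every type occurs at least $2m^{s'-1}$ times. The distinguisher rejects if this is not so. From now on we condition on a sequence of types for which it is so.

Every $n$ with $\lfloor n^{1/\kappa}\rfloor=m$ satisfies $m^\kappa\le n\le m^{2\kappa}$, and hence $n^s+n^{2s+1}\le2m^{s'-1}$. For every such $n$ and every $g\in[J]$, the distinguisher makes the following trial.
\begin{enumerate}
\item Draw a new random $n$-state automaton, run $\Embed$, and keep only $V$. If $V=\bot$, end the trial.
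\item Turn each hyperedge of type $g$ into the word $w(\bt)$, and keep its label from the challenge.
\item Run $\cl$ with the hint $V$ on the first $n^s$ of these examples. The trial \emph{passes} if the hypothesis errs on at most a fraction $\frac12-\frac12n^{-s}$ of the next $n^{2s+1}$ examples.
\end{enumerate}
The distinguisher accepts if some trial passes. Its running time is $\poly(N)$.

In a random challenge, the test labels are fair bits that are independent of the test words and of the hypothesis. By Hoeffding's inequality, a trial passes with probability at most $e^{-n/2}$. The acceptance probability is thus at most $J\sum_{n\ge m^\kappa}e^{-n/2}=o(1)$.

Now consider a pseudorandom challenge, where $m=\lfloor n^{1/\kappa}\rfloor$ for a large good $n$. By item~1 of Lemma~\ref{lem:embed}, a genuine run of $\cl$ on an instance produced by $\Embed$ depends on the automaton only through $(V,X)$. Indeed, the examples are $(w(\bt),\Pi_X(\bt))$, and the error of $h$ is $\Pr_\bt[h(w(\bt))\ne\Pi_X(\bt)]$. The trial $(n,g)$ is the same experiment with $(V,Y^g)$ in place of $(V,X)$. By items~2 and~3, it produces a hypothesis of error at most $\frac12-n^{-s}$ with probability at least $2\rho-o(1)$. By Hoeffding's inequality, it therefore passes with probability at least $\rho$.

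The $J$ trials for this $n$ are independent, so one of them passes with probability at least $1-(1-\rho)^J\ge1-e^{-2}$. The advantage is thus $1-e^{-2}-o(1)>\frac13$ or more for infinitely many $N$. This contradicts Assumption~\ref{ass:prg}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

There are countably many efficient learners. List them, with repetitions, as $\cl_1,\cl_2,\ldots$, so that $\cl_i$ uses at most $n^i$ examples for $n\ge2$. Let $p_s(n)$ be the sum over $i\le s$ of the probability that $\cl_i$ achieves error at most $\frac12-n^{-s}$ in the experiment of Theorem~\ref{thm:samples} with parameters $s$ and $\epsilon$. For every fixed $s$ we have $p_s(n)\to0$. Choose $n_1<n_2<\cdots$ such that every $n\ge n_s$ satisfies
\[
p_s(n)\le1/s\qquad\text{and}\qquad C_s\log n\le\min\{n,T(n)\}.
\]

For $n_s\le n<n_{s+1}$, use the procedure of Theorem~\ref{thm:samples} with parameter $s$. Its coins are independent of $A$, so we can fix them in a way that keeps the sum at most $1/s$. This defines the map $A\mapsto(\cd_A,E_A)$. For $n<n_1$, use the empty word and $E_A=\emptyset$. If $s\ge\max\{i,c\}$ and $n\ge n_s$, then $\cl_i$ achieves error at most $\frac12-n^{-c}$ with probability at most $1/s$. \qed

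\subsection{Proof of Theorem~\ref{thm:formulas}}\label{app:formulas}

Let $f$ be a formula of size at most $d$ on $d$ variables, where we may assume that $d$ is large. By \citet{Spi71} and \citet{Bar89}, there is a sequence of $\poly(d)$ instructions $(i,\pi_0,\pi_1)$, with $i\in[d]$ and $\pi_0,\pi_1\in S_5$, that computes $f$ in the following sense. On input $\bv$, the product of the permutations $\pi_{v_i}$ is the identity if $f(\bv)=0$, and is a $5$-cycle if $f(\bv)=1$.

We first convert this sequence into a switch program that depends only on $d$. Let $\Omega=[5]$ and $a_0=1$, and let $P(a)=1$ iff $a\neq1$. For each position in the sequence and each variable, list the ten transpositions of $[5]$ four times. This gives involutions $\phi_1,\ldots,\phi_k$ with $d\le k\le\poly(d)$, where $\phi_j$ is associated with a variable $\iota(j)$. Every element of $S_5$ is a product of at most four transpositions. Hence there are bits $y_{j,\sigma}$, for $j\in[k]$ and $\sigma\in\bits$, such that
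\begin{equation}\label{eq:bp}
f(\bv)=P\Big(\phi_k^{y_{k,v_{\iota(k)}}}\circ\cdots\circ\phi_1^{y_{1,v_{\iota(1)}}}(a_0)\Big)\qquad\text{for all }\bv\in\bits^d .
\end{equation}

Let $C$ be the constant of Lemma~\ref{lem:embed} for $W=5$. Put $m=2k^2$ and $n=k^{C+11}$. Then $k/m+\eta=o(1)$, and the words $w(\bt)$ have length at most $n$. Split $[m]$ into two halves $I_0$ and $I_1$. Let $\cl$ be the assumed learner for automata.

Our learner for formulas draws a random automaton $A$, runs $\Embed$, and gives up if it fails. It picks independent uniform indices $t(j,\sigma)\in I_\sigma$ and defines
\[
\enc(\bv)=w\big(t(1,v_{\iota(1)}),\ldots,t(k,v_{\iota(k)})\big).
\]
It runs $\cl$ on the examples $(\enc(\bv),f(\bv))$, obtains $h$, and outputs $h\circ\enc$.

For the analysis, consider a modified experiment in which $t(j,\sigma)$ is uniform among the $t\in I_\sigma$ with $X_{j,t}=y_{j,\sigma}$. If there is no such $t$, we say that there is a \emph{miss}, and choose $t(j,\sigma)$ uniformly from $I_\sigma$. Suppose that $X$ is replaced here by an independent uniform table. Then the indices are uniform, mutually independent and independent of $V$, and a miss occurs with probability at most $2k\cdot2^{-m/2}$. By item~3 of Lemma~\ref{lem:embed}, the output of the modified experiment is therefore $\eta$-close to that of our learner, and a miss occurs in it with probability $o(1)$.

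In the modified experiment, with probability at least $\rho-o(1)$ there is no failure, there is no miss, and $A$ is an automaton that $\cl$ weakly learns. In this case, item~1 and Eq.~\eqref{eq:bp} give $A(\enc(\bv))=f(\bv)$ for all $\bv$. So $\cl$ receives correctly labeled examples of $A$, and with probability at least $\frac34$ the error of $h\circ\enc$ is at most $\frac12-n^{-c}$.

Thus, for every $f$ and every distribution, our learner achieves error at most $\frac12-1/\poly(d)$ with probability at least $\rho/2$. Repeating it and testing the hypotheses on new examples makes the confidence arbitrarily high. Since distribution-free weak learnability implies PAC learnability \citep{Sch90}, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

The constants in $O(\cdot)$ below depend only on $W$. Let
\[
K=(4W+1)^2,\quad \ell=K\big\lceil2^K(2W+1)\ln n\big\rceil,\quad L=6\ell,\quad M=m^2n^W,\quad R=W(k+3)L .
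\]
Items~2 and~3 are trivial if $\eta\ge1$. By taking $C$ large, we may therefore assume in their proofs that $R\le n/2$.

\subsubsection{The construction}

Given a map $q:\Omega\to[n]$ and a word $u$, place a token $a$ on the state $q(a)$ for each $a\in\Omega$, and let every token read $u$. We call the resulting $W$ paths the \emph{bundle} of $u$ from $q$.

Fix an injection $q_0:\Omega\to[n]$ with $q_0(a_0)=1$. The procedure draws independent uniform words $r_1,\ldots,r_{k+1}\in\bits^L$. The \emph{reference bundle} is the bundle of $r_1\cdots r_{k+1}$ from $q_0$, and the states on it are the \emph{reference states}. Let $q_j(a)=\delta(q_0(a),r_1\cdots r_j)$.

The procedure also draws independent uniform \emph{candidates} $u_{j,i}\in\bits^L$, for $j\in[k]$ and $i\in[M]$. The bundle of $u_{j,i}$ always starts from $q_{j-1}$. Its \emph{middle transitions} are the transitions that its tokens take at position $3\ell$ of the word. The candidate is \emph{useful with bit $b\in\bits$} if
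\[
\delta(q_{j-1}(a),u_{j,i})=q_j(\phi_j^b(a))\qquad\text{for all }a\in\Omega .
\]
The procedure fails unless the following conditions hold:
\begin{itemize}
\item[(G1)] The $W((k+1)L+1)$ states along the reference bundle are all distinct.
\item[(G2)] Some prefix $z$ of $r_{k+1}$ satisfies $F(\delta(q_k(a),z))=P(a)$ for all $a\in\Omega$.
\item[(G3)] For every $j$, at least $m$ of the candidates $u_{j,1},\ldots,u_{j,M}$ are useful.
\end{itemize}
Under (G1) the bit of a useful candidate is unique, since $q_j$ is injective and $\phi_j$ is not the identity. Let $w_{j,t}$ be the $t$-th useful candidate among $u_{j,1},\ldots,u_{j,M}$, and let $X_{j,t}$ be its bit. Let $z$ be the shortest prefix as in (G2). Let $E$ be the set of middle transitions of the $km$ selected candidates.

The bounds on the running time, on the lengths and on $|E|$ are immediate. By induction on $j$, after reading $w_{1,t_1}\cdots w_{j,t_j}$ the automaton is in the state $q_j(\phi_j^{X_{j,t_j}}\circ\cdots\circ\phi_1^{X_{1,t_1}}(a_0))$. Together with (G2), this proves item~1.

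\subsubsection{The failure probability}

We reveal the targets of transitions only when tokens need them. Bundles are run one after another, starting with the reference bundle. Within a bundle, each \emph{round} reveals the next letter of the word and then moves the tokens one at a time. A step of a token is \emph{fresh} if its transition has not been revealed before, and \emph{stale} otherwise. A fresh step is a \emph{hit} if its target has already been seen. Initially, the seen states are the $q_0(a)$.

We will run the reference bundle and at most two candidates, so there are at most $R$ steps. Given the past, a fresh step reaches any particular state with probability at most $2/n$. This also holds for permutation automata, because $R\le n/2$. Hence, for every $H$,
\begin{equation}\label{eq:hits}
\Pr[\text{there are at least $H$ hits}]\le R^H\left(\frac{2(R+W)}{n}\right)^H=\left(\frac{O(k^2\log^2n)}{n}\right)^H .
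\end{equation}

If the reference bundle has no hit, then each of its steps is fresh and reaches a new state. So (G1) fails with probability $O(k^2\log^2n)/n$.

Given (G1), the prefixes of $r_{k+1}$ lead to disjoint sets of $W$ states. The function $F$ is independent of $\delta$ and of the words. So (G2) fails with probability at most $(1-2^{-W})^L\le1/n$.

For (G3), fix $j$ and condition on $\delta$ and $r_1,\ldots,r_{j-1}$. The $M+1$ words $r_j,u_{j,1},\ldots,u_{j,M}$ are i.i.d. Group them according to the final positions of the tokens that start from $q_{j-1}$. There are at most $n^W$ groups, so at most $mn^W$ of the words lie in groups of size at most $m$. By symmetry, $r_j$ is one of them with probability at most $mn^W/(M+1)\le1/m$. If it is not, then at least $m$ candidates are useful with bit $0$. A union bound proves item~2.

\subsubsection{Hiding the table}

Call a useful candidate \emph{private} if each of its middle transitions is traversed exactly once in total by the reference bundle and the bundles of all useful candidates. Let $B_{j,i}$ be the event that (G1) holds and $u_{j,i}$ is useful but not private. This event is witnessed by the reference bundle, by $u_{j,i}$, and by at most one other useful candidate. Lemma~\ref{lem:overlap} below therefore gives
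\begin{equation}\label{eq:beta}
\beta:=\sum_{j,i}\Pr[B_{j,i}]\le(k\log n)^{O(1)}\left(\frac{kM}{n^{W+1}}+\frac{(kM)^2}{n^{2W+1}}\right)\le\frac{m^4(k\log n)^{O(1)}}{n}.
\end{equation}

An outcome $\omega$ consists of the automaton, the reference word and the candidates. It is uniform on a finite set. For each $(j,i)$ we define a map $\tau_{j,i}$ on outcomes. Suppose that each middle transition of $u_{j,i}$ is traversed exactly once in total by the reference bundle and the bundle of $u_{j,i}$. Then $\tau_{j,i}$ redirects the middle transition of every token $a$ to the old target of the middle transition of token $\phi_j(a)$. Otherwise, $\tau_{j,i}$ does nothing. The modified transitions all carry the same letter, so a permutation automaton remains one.

The redirection does not affect the reference bundle, or the first $3\ell-1$ rounds of the bundle of $u_{j,i}$. After that, token $a$ follows the old path of token $\phi_j(a)$. In particular, each token keeps its middle transition, and the bundle traverses the same multiset of transitions. Since $\phi_j$ is an involution, so is $\tau_{j,i}$, and therefore $\tau_{j,i}$ preserves probabilities. Moreover, if $u_{j,i}$ was useful, then after the redirection it is useful with the opposite bit.

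Let $\cs$ be the event that (G1)--(G3) hold, and fix $(j,t)\in[k]\times[m]$. For $\omega\in\cs$, let $i$ be the index of the candidate selected as $w_{j,t}$, and let $\omega'=\tau_{j,i}(\omega)$. Let $\cs_{j,t}$ be the set of $\omega\in\cs$ for which $u_{j,i}$ is private in both $\omega$ and $\omega'$. If $\omega\in\cs\setminus\cs_{j,t}$, then $\omega$ or $\tau_{j,i}(\omega)$ belongs to $B_{j,i}$. Summing over $i$ gives
\[
\Pr[\cs\setminus\cs_{j,t}]\le2\beta .
\]

Let $\omega\in\cs_{j,t}$. Any other candidate that is useful in one of $\omega,\omega'$ avoids the modified transitions, by privacy in that outcome. It thus has the same bundle in both outcomes. It follows that $\omega$ and $\omega'$ have the same useful candidates, the same words $w_{j',t'}$ and $z$, and the same set $E$. Their automata agree outside $E$. Hence they have the same hint $V$, and their tables differ exactly in the entry $(j,t)$. It also follows that $\omega\mapsto\omega'$ is an involution of $\cs_{j,t}$.

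Let $e_{j,t}$ be the table with a single $1$, in the entry $(j,t)$. We have shown that $(V,X)$ and $(V,X\oplus e_{j,t})$ have the same distribution on $\cs_{j,t}$. They also have the same distribution outside $\cs$, where $V=\bot$ and $X$ is uniform. So they are $2\beta$-close. By the triangle inequality, $(V,X)$ is $2km\beta$-close to $(V,X\oplus Z)$ for every fixed table $Z$. The same then holds for an independent uniform $Z$, in which case $X\oplus Z$ is uniform and independent of $V$. By Eq.~\eqref{eq:beta}, we have $2km\beta\le\eta$ for a large enough $C$. This proves item~3. \qed

\begin{lemma}\label{lem:overlap}
Fix $p\in\{1,2\}$ candidates with distinct index pairs. Consider the event that (G1) holds, these candidates are all useful, and a middle transition of one of them is traversed more than once in total by the reference bundle and their bundles. Its probability is at most $(k\log n)^{O(1)}/n^{pW+1}$.
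\end{lemma}

\begin{proof}
Run the reference bundle and then the bundles of the $p$ candidates. By Eq.~\eqref{eq:hits}, the probability of more than $pW$ hits is within the claimed bound. Let $\ce$ be the event that (G1) holds, the candidates are useful, and there are at most $pW$ hits. On $\ce$, the tokens of a bundle occupy distinct states after every round, since tokens that meet stay together. We first show that long runs of stale steps are unlikely, and then that without them no middle transition is repeated.

\medskip\noindent\emph{Step 1: stale runs are short.}
Call a state \emph{full} if both of its transitions have been revealed. Suppose that so far there have been $f$ fresh steps and $H$ hits. Then $W+f-H$ states have been seen. A seen state with no revealed transition is the current or final position of one of at most $3W$ tokens. So at least $f-H-2W$ states have a revealed transition, and at most $H+2W$ states are full.

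Fix a token of one of the candidates. Call the moment before a round of its bundle \emph{normal} if the following hold:
\begin{itemize}
\item At most $4W$ states are full.
\item No other token of the bundle shares the state of the fixed token.
\item A non-full state can be reached from the state of the token by zero or more revealed transitions.
\end{itemize}
On $\ce$, every such moment is normal. We have already checked the first two conditions. If the third fails, then the token lies in a set of at most $4W$ states that is closed under $\delta$. But the token later reaches some $q_j(a)$ with $j\le k$, and by (G1) more than $L>4W$ states are reachable from there.

At a normal moment, let $\Delta\le4W$ be the length of a shortest revealed path from the token to a non-full state. Define the \emph{escape letter} as follows. If $\Delta=0$, it is a letter whose transition from the state of the token is unrevealed. If $\Delta>0$, it is the first letter of a shortest path. At other moments, it is $0$. The escape letter is determined by the past, so the next letter equals it with probability $\frac12$.

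Suppose that $K=(4W+1)^2$ consecutive rounds start at normal moments and all read the escape letter. We claim that the token makes a fresh step in one of them. If $\Delta=0$, then its step is fresh. If $\Delta>0$ and no state becomes full during the round, then $\Delta$ drops by $1$. So in every $4W+1$ consecutive rounds without a fresh step of the token, some state becomes full before the last of these rounds. This cannot happen $4W+1$ times, which proves the claim.

Consequently, for a given token and a given interval of $\ell$ rounds, the probability that $\ce$ holds and all these steps of the token are stale is at most
\[
(1-2^{-K})^{\ell/K}\le n^{-2W-1}.
\]
There are at most $2WL$ choices of a token and an interval, so the total is within the claimed bound. We may therefore assume that $\ce$ holds and that no token makes $\ell$ consecutive stale steps.

\medskip\noindent\emph{Step 2: no middle transition is repeated.}
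Suppose that a token of a candidate makes a fresh step that is not a hit. This is not its last step, since the token ends at a reference state. Its next step is fresh too, since it is alone on a new state. So every maximal run of fresh steps of the token ends with a hit.

Each of the $pW$ tokens has a fresh step, and there are at most $pW$ hits. Hence each token has exactly one run of fresh steps. Its path consists of fewer than $\ell$ stale steps that start at a reference state, then the fresh run, and then fewer than $\ell$ stale steps that end at a reference state. In particular, the fresh run starts at a position at most $\ell$ and ends at a position greater than $5\ell$.

For a state first seen in the bundle of a candidate, define its \emph{time} to be the position in the word at which it was first reached. Every revealed transition is of one of four kinds:
\begin{itemize}
\item A \emph{reference} transition joins two reference states.
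\item An \emph{opening} transition starts a fresh run. Its target has time at most $\ell$.
\item An \emph{inner} transition leads from a state of some time $\theta$ to a state of time $\theta+1$.
\item A \emph{closing} transition is the hit that ends a fresh run. Its source has time at least $5\ell$.
\end{itemize}

Consider a walk of fewer than $\ell$ revealed transitions that starts at a reference state. By induction, after $\lambda$ steps it is at a reference state or at a state of time at most $\ell+\lambda$, because such a state is not the source of a closing transition. So it visits no state of time $3\ell$.

Now consider a walk of fewer than $\ell$ revealed transitions that ends at a reference state. By backward induction, $\lambda$ steps before its end it is at a reference state or at a state of time at least $5\ell-\lambda$, because such a state is not the target of an opening transition. So this walk also visits no state of time $3\ell$.

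The step of each token at position $3\ell$ is fresh, and its target has time $3\ell$. Any other traversal of the same transition comes later, and is a stale step of a token of a candidate. Every such step belongs to a walk of one of the two types above, so its target cannot have time $3\ell$. Thus every middle transition is traversed exactly once.
\end{proof}

\end{document}
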